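# A Limit to Reshaping for Free: One Traffic Regulator Can Destabilize a FIFO Network at Arbitrarily Low Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal regulator that restores the source constraint of a flow adds nothing to the worst-case delay of the FIFO system that precedes it. We show that this property has no network-wide counterpart. For every $\varepsilon>0$ and every burst allowance $b$, we construct a finite FIFO network with load at most $\varepsilon$ and bounded delays, in which one flow cannot be reshaped at one point of its path. If any causal regulator enforces the rate of that flow there, with burst allowance $b$, then conformant sources can make the delay of the flow unbounded. With the minimal regulator, the delay grows linearly in time, upstream of the regulator, even if the regulator's rate exceeds the source's rate by up to one seventh. Packets have equal lengths, clocks are ideal, and there is no loss or reordering. The network has cyclic dependencies and links of different capacities. The main tool is a feed-forward FIFO network of arbitrarily low load that turns a single burst into arbitrarily longer and heavier ones.

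## I. Introduction

Deterministic networks usually serve the flows of one class in First-In-First-Out (FIFO) order, and they must bound delay for every behaviour of the sources. When routes create cyclic dependencies, a light load is not enough. Andrews showed that such networks can be unstable [4], even at arbitrarily low load [5].

The standard remedy is to reshape flows inside the network. Extending results on shapers [3] and on the Urgency Based Scheduler [2], Le Boudec proved that reshaping is free [1, Theorems 3 and 5]. Specifically, let regular flows cross a FIFO system and then a minimal regulator, per-flow or interleaved, that restores their constraints. Then the largest delay measured after the regulator equals the largest delay measured before it.

Regulators may be installed at only some ports [7]. One would then like a stronger statement: that a regulator satisfying these hypotheses does little harm to the network as a whole, or at least preserves its stability. The theorems of [1] do not say this. They compare two observation points in one execution, whereas the stronger statement compares two networks.

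We show that the stronger statement is false. For every $\varepsilon>0$, there is a stable FIFO network of load at most $\varepsilon$ that becomes unstable when a single, correctly configured minimal regulator is inserted. A better regulator does not help: every causal device that enforces the same constraint at the same point gives unbounded delay in some execution. The network is large, depends on $\varepsilon$ and on the burst allowance of the regulator, and uses links of different capacities.

Earlier negative results on regulators are of two kinds. In the first, an interleaved regulator has unbounded delay because a hypothesis of [1] fails: clocks are not ideal [9], or the upstream system is not FIFO [10], [11]. In the second, the hypotheses hold, but computed delay bounds are sometimes worse with regulators than without [7], [8]. Such comparisons between upper bounds do not determine the true worst case. In our example all hypotheses hold, and the true worst case goes from finite to infinite. We know of no earlier example of this, although other non-monotone stability phenomena are known in multiclass queueing networks [14].

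The example starts from a familiar fact: a regulator can undo the serialization performed by an upstream link (see, e.g., [7]). We use it to build a server whose backlog is bounded without the regulator, and proportional to the length of an incoming burst with it. The difficulty is to turn this small backlog into a longer burst, at low load and without creating any other cycle. The existence of an unstable network [5] does not suffice for this, so we construct a feed-forward amplifier with a single input. Two of its ingredients are borrowed. Stretching a burst with one-hop traffic is common in FIFO instability proofs [4], [6], and gathering the data of a flow by blocking it at successive hops appears in [12].

Section II gives the model. Section III introduces pulses and the operations on them, and Section IV builds the amplifier. Section V proves the main result, Theorem 2. The theorems and the central lemma are proved in the main text, and the remaining proofs are in the appendix.

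## II. Notation and Preliminaries

### A. Networks

All packets have length 1. A *server* of capacity $c$ is a work-conserving FIFO queue with unlimited buffer that transmits a packet in time $1/c$. A packet reaches its next server when its transmission ends. Ties are broken by any fixed rule that keeps each flow in order.

A *network* has finitely many servers and flows. Flow $g$ has a rate $r_g$ and a fixed path that visits no server twice. Its source emits packets at least $1/r_g$ apart, and may pause. The *load* is the maximum, over servers, of the sum of the rates of the flows at the server divided by its capacity. A network is *feed-forward* if its servers can be numbered so that every path is increasing.

Executions start from the empty network at time 0. A network is *stable* if one constant bounds the delay of every packet in every execution.

Let $\nu[s,t]$ be the number of arrivals at a server during $[s,t]$. The workload of the server is

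$$U(t)=\sup_{s\le t}\{\nu[s,t]-c(t-s)\},\tag{1}$$

and the packets present at time $t$ have all left at $t+U(t)/c$.

Suppose that every packet of $g$ reaches the server at most $J_g$ after its emission. Then at most $1+r_g(x+J_g)$ of them arrive in an interval of length $x$. If the load is at most 1, the delay at the server is therefore at most

$$\frac1c\sum_g(1+r_gJ_g).\tag{2}$$

### B. Regulators

Let $b\ge1$ be an integer. An *$(r,b)$-regulator* is a lossless FIFO system for one flow, with input dates $D_m$ and output dates $E_m\ge D_m$, such that

$$E_m-E_l\ge\frac{m-l+1-b}{r}\qquad(l<m).\tag{3}$$

This is the leaky bucket constraint of [1], which for unit packets is also its packet burstiness constraint. For $b=1$ it is the constraint that we place on sources. A regulator is *causal* if its decisions do not depend on the future. It may observe the whole network and make random choices.

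The *minimal* regulator [1, Theorem 2] has $E_1=D_1$ and

$$E_m=\max\Big\{D_m,\ E_{m-1},\ \max_{l<m}\Big(E_l+\frac{m-l+1-b}{r}\Big)\Big\}.\tag{4}$$

For one flow, it coincides with the minimal interleaved regulator. Induction on (4) gives the reshaping-for-free property in the following form.

**Lemma 1** (cf. [1, Theorem 3]). *For any sequence $A$ with $A_{m+1}-A_m\ge1/r$, the minimal regulator satisfies $E_m-A_m\le\max_{l\le m}(D_l-A_l)$.*

### C. Fluid Servers

The inputs of a *fluid server* are continuous, nondecreasing cumulative functions $A_g$ that vanish up to some date. With $A=\sum_gA_g$, the total output is

$$B(t)=\inf_{s\le t}\{A(s)+c(t-s)\}.$$

The output of flow $g$ is $B_g(t)=A_g(s)$, for any $s$ such that $A(s)=B(t)$. If every cumulative function $F(t)$ is replaced by $TF((t-t_0)/T)$, we obtain another fluid trajectory with the same rates and capacities.

**Lemma 2.** *Let a packet server and a fluid server have the same capacity and the same $k$ flows, and start empty. If the cumulative inputs of every flow differ by at most $\eta$ at all times, then its cumulative outputs differ by at most $(2k+1)\eta+1$.*

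## III. Pulses and Gates

This section and the next concern fluid networks only. Fix an integer $n\ge2$.

### A. Pulses

A finite set of flows forms a *pulse* with head $a$, width $w$ and density $m$ if each flow $g$ of the set passes at rate $mr_g$ during $[a,a+w]$ and has no data at other times. The *weight* of the pulse is $\sum_g r_g$. A pulse of weight $x$ thus carries the volume $xmw$, but counts only for $x$ in the load.

We write $xP(a,w)$ for a pulse of weight $x$ and density $n$, and $xS(a,w)$ for one of density $n+1$.

A flow can be split into several flows with the same path so far, which share its rate and its data in the same proportions. This changes no load and no aggregate trajectory. Hence pulses can be divided at will. Pulses with the same head, width and density can also be united.

**Definition 1.** For finite collections of pulses $X$ and $Y$, we write $X\Rightarrow Y$ if there is a finite feed-forward fluid network of load at most $4/n$ with the following properties.

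- Its flows are those of $X$, split as needed, and some *new* flows.
- Each new flow $g$ emits at rate $r_g$ during one interval, which starts no earlier than the first head in $X$.
- Disjoint sets of flows form the pulses of $Y$ as they leave the network.

A flow of $X$ may be passed on untouched, and flows outside $Y$ simply end. The network is *finished* once its sources have stopped and its servers are empty for good.

The relation $\Rightarrow$ is transitive. It is preserved by multiplying all weights by a constant, and by translating or dilating time.

### B. Gates

All servers of the amplifier have the same form. A *gate* of capacity $c$ has two inputs.

- The *front* is a set of flows, each arriving at constant rate during $[a,a+w]$ only. Their total volume is $c(t-a)$ for some $t\ge a+w$. We say that the gate *opens* at $t$.
- The *rear* has a cumulative function $A$ with $A(a+w)=0$ and slope at most $c$. If it contains several flows, their data are in fixed proportions.

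**Lemma 3.** *Each flow of the front leaves the gate at constant rate during $[a,t]$. The cumulative output of the rear is $\min\{A(s),\,c(s-t)^+\}$.*

A sequence of gates compresses a new flow into a pulse.

**Lemma 4.** *Let $t_0<\dots<t_k$ with $t_k-t_0=(n-1)w$. Let a new flow of rate $y$ emit during $[t_0,t_0+nw]$ and be the rear of $k$ successive gates of capacity $ny$. Suppose that the front of gate $j$ ends at $t_{j-1}$ and that this gate opens at $t_j$. Then the flow leaves the last gate as $yP(t_k,w)$.*

### C. Moving and Widening a Pulse

The following operations change the position and width of a pulse, at the price of a constant factor in weight.

**Lemma 5.**

1. *(Launch) Let $m\in\{n,n+1\}$, $w'>0$ and $a+w+mw'\le t\le a+2w$. Then $P(a,w)\Rightarrow Y$, where $Y$ is a pulse of weight $1/3$, head $t$, width $w'$ and density $m$.*
2. *(Train) Let $w_0=w/(2n)$ and $a'=a+2w-w_0$. For every $k\ge2$ there is $\theta_k>0$, depending only on $n$ and $k$, such that*
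$$P(a,w)\Rightarrow\theta_k\sum_{j=0}^{k-1}P(a'+jw_0,w_0).$$
3. *(Doubling) There is $\theta\in(0,1]$, depending only on $n$, such that $P(a,w)\Rightarrow\theta P(a'',2w)$ for some $a''\ge a$.*

*In each case the outputs consist of new flows, and the network is finished when the last output pulse ends.*

## IV. A Feed-Forward Amplifier

### A. A Row of Pulses Can Gain Weight

To gain weight, we add a one-hop flow to the front of each gate. This flow does part of the blocking. As a result, a gate can raise the density of slightly more weight than it lowers, and the surplus pays for the compression of new flows.

Write $S_a=S(a,n)$ and $P_a=P(a,n+1)$. Both carry the volume $n(n+1)$ per unit of weight. Let

$$M=(n+1)^2,\qquad z=\frac{2}{n\,(2(n-1)^2+1)},\qquad\gamma=1+\frac z2 .$$

**Lemma 6.** *For integers $p,q$ with $q-p\ge2M$,*

$$\sum_{a=p}^{q}(S_a+P_a)\ \Rightarrow\ \gamma\sum_{a=p+M}^{q-M}(S_a+P_a),$$

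*by a network that is finished at time $q+M$.*

*Proof.* For a gate of capacity $c$, we use a front made of the pulse $\frac{c(n-1)}{n(n+1)}S_a$ and a new one-hop flow of rate $2c/n$ that emits during $[a,a+n]$. Its volume is $c(n-1)+2c=c(n+1)$, so the gate opens at $a+n+1$. By Lemma 3, the part of $S_a$ that is used leaves as $P_a$, with the same weight. Every rear below has weight at most $c/n$, so the load is at most $4/n$.

We use such gates in two ways.

*Exchange at $a$.* Take $c=n+1$, with $P_{a+n}$ as the rear. At time $a+n+1+x$, where $0\le x\le n$, the rear has brought the volume $n(x+1)\ge(n+1)x$. By Lemma 3 it leaves as $S_{a+n+1}$. Hence

$$\Big(1-\frac1n\Big)S_a+P_{a+n}\ \Rightarrow\ \Big(1-\frac1n\Big)P_a+S_{a+n+1}.\tag{5}$$

*Creation at $a$.* Let $k=n^2-1$. Take $k$ gates of capacity $nz$, with fronts drawn from $S_a,\dots,S_{a+k-1}$. Lemma 4 applies with $y=z$, $w=n+1$ and $t_j=a+n+j$. Hence

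$$z\frac{n-1}{n+1}\sum_{j=0}^{k-1}S_{a+j}\ \Rightarrow\ z\frac{n-1}{n+1}\sum_{j=0}^{k-1}P_{a+j}+zP_{a+n+k}.\tag{6}$$

First perform (5) at every $a\in[p,q-n]$. For every $a$ in $[p',q']=[p+n+1,q-n]$, the weight of $S_a$ is now $1+1/n$ and that of $P_a$ is $1-1/n$.

Then perform (6) at every $a\in[p',q'-k+1]$. Each $S_a$ takes part in at most $k$ creations. They use a weight of at most $(n-1)^2z<1/n$, which is available. If $a\in[p'+n+k,\ q'-k+1]$, then $S_a$ takes part in exactly $k$ creations and $P_a$ receives one new flow. The final weights of $S_a$ and $P_a$ are then

$$1+\frac1n-(n-1)^2z\qquad\text{and}\qquad1-\frac1n+(n-1)^2z+z .$$

Both equal $\gamma$, because $1/n=(n-1)^2z+z/2$. This range of $a$ contains $[p+M,q-M]$. Finally, every pulse produced has head at most $q+1$, and so ends by $q+M$. ∎

### B. One Pulse Yields Arbitrarily Large Pulses

Repeating Lemma 6 gives an exponential gain. Preparing the row and restoring the width cost only a polynomial factor.

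**Theorem 1.** *For all $W\ge1$ and $x_1,x_2>0$, there is $a\ge W$ such that*

$$P(0,1)\ \Rightarrow\ x_1P(a,W)+x_2P(a+4W,W).$$

*The two outputs consist of new flows, and the network is finished at time $a+5W$.*

*Proof.* Let $j\ge1$ be an integer. Let $i\ge0$ be the least integer for which

$$\delta=\frac{2nW}{(n+1)2^i}\le\frac1{4Mj}.$$

For fixed $n$ and $W$, we have $i=O(\log j)$.

Divide the input into $2(2Mj+1)$ equal parts. At each head $3/2+l\delta$, for $0\le l\le2Mj$, launch one pulse of density $n+1$ and width $n\delta$, and one of density $n$ and width $(n+1)\delta$. Lemma 5 allows this, since the heads lie in $[3/2,2]$ and $n(n+1)\delta\le1/4$. Each pulse has weight $1/(6(2Mj+1))$.

Apply Lemma 6 $j$ times, with $\delta$ as the time unit. This gives, at the central head, a pulse of density $n$ and width $(n+1)\delta$. Double it $i$ times, so that its width becomes $2nW$. Then turn it into a train of five pulses of width $W$. Each of these has weight

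$$\frac{\theta_5\,\theta^i\,\gamma^j}{6(2Mj+1)}.$$

This tends to infinity with $j$. Choose $j$ so that it exceeds $x_1$ and $x_2$, and keep the required parts of the first and fifth pulses.

The head $a$ of the train is at least $4nW-W\ge W$. The first launches and the applications of Lemma 6 are finished by time $2+M\delta\le3$. By Lemma 5, the later operations are finished when the fifth pulse ends. ∎

## V. A Network with One Regulator

### A. Construction

Fix $\varepsilon\in(0,1)$ and an integer $b\ge1$. Let

$$n=\lceil7/\varepsilon\rceil\ge8,\qquad c=9n-2\ge70,\qquad W=7n^2 .$$

The *amplifier* is the network of Theorem 1 with $x_1=3c/n$ and $x_2=2c/n$, now used as a packet network. From here on, $a$ is the constant given by that theorem. We call the flows of its input the *probe flows*, and the flows of its two outputs the *pulse flows*.

We add two servers $G$ and $H$ of capacity $c$, and one server $Z$ of capacity $c+2=9n$. The flows are as follows.

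| Flows | Total rate | Path |
|---|---|---|
| the flow $f$ | $8$ | $G,\ H,\ Z$ |
| probe flows | $1$ | $Z$, then the amplifier |
| pulse flows | $5c/n$ | the amplifier, then $G,\ Z$ |
| other flows of the amplifier | as in Theorem 1 | the amplifier |
| $N$ starter flows of $G$, each of rate $1/N$ | $1$ | $G$ |
| $N$ starter flows of $Z$, each of rate $1/N$ | $1$ | $Z$ |

Here $N=9n^2T_0$, for a large integer $T_0$ chosen below. The loads are at most $4/n$ in the amplifier, $5/n+9/c$ at $G$, $8/c$ at $H$, and $55/(9n)$ at $Z$. All are below $7/n\le\varepsilon$.

The regulator, when present, acts on $f$ between $H$ and $Z$. Since $H$ carries only $f$, the regulator serves all the traffic of its input port, as in [1, Section V-D]. The source of $f$ satisfies (3) with $r=8$, and $G$ followed by $H$ is FIFO. Thus the hypotheses of the reshaping-for-free theorems hold.

### B. One Regulator Makes the Delay Unbounded

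**Theorem 2.** *For every $\varepsilon\in(0,1)$ and every integer $b\ge1$, the network above, with $T_0$ large enough, has load at most $\varepsilon$ and the following properties.*

1. *Without a regulator, it is stable.*
2. *With any causal $(8,b)$-regulator on $f$ between $H$ and $Z$, it has an execution in which the delay of $f$ is unbounded. In this execution the sources may react to the past behaviour of the regulator.*
3. *With the minimal $(8,b)$-regulator there, and for any $\rho\in[7,8]$, it has an execution in which $f$ emits periodically at rate $\rho$ and its delay at $G$ grows linearly. That is, for some $\alpha>0$ and all large $t$, some packet of $f$ emitted before $t$ spends at least $\alpha t$ in $G$.*

The idea is as follows. While a pulse leaves $G$, it takes capacity away from $f$, so that together they do not overload $Z$. A regulator that is to keep the delay of a full-rate source bounded must eventually release $f$ at an almost constant rate. It then fills this gap, and $Z$ is overloaded. The backlog at $Z$ compresses the probe flows, and the amplifier sends back a longer pulse.

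We need two more lemmas. In what follows, $O(1)$ denotes a quantity bounded in absolute value by a constant that depends only on $n$, $b$ and the amplifier. In particular, the constant does not depend on $N$, on the regulator, or on the past of the execution.

**Steadiness.** Let $f$ emit its packet $m$ at time $m/\rho$, where $\rho\in[7,8]$. Let $D_m$ and $E_m$ be the dates at which this packet enters and leaves the regulator, and put

$$y_m=8D_m-m,\qquad o_m=8E_m-m.$$

Constraint (3) reads $o_m\ge o_l-(b-1)$ for $m>l$. It allows at most $8x+b$ releases in an interval of length $x$. We say that $f$ is *steady* on an interval if every closed subinterval of length $x$ contains at least $8x-b-1$ releases.

**Lemma 7.**

1. *If $o_m\le o_l+1$ for $l\le m\le k$, then $f$ is steady on $(E_l,E_k)$.*
2. *Let the regulator be minimal. Suppose that $l$ maximizes $y_l$ among the packets emitted up to time $t$, and that $y_l\ge(8-\rho)t+b+1$. Then $f$ is steady on $(D_l,t]$.*

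**Rounds.** The network is *$T$-ready* at time $t'$ if the amplifier is empty, $G$ holds no packet of a pulse flow, and

$$U_G(t')\le(c-8)WT,\qquad U_Z(t')\ge9n^2T .$$

A *round of scale $T$* starts from such a state and ends at $t''$, where

$$t_0=t'+\frac{U_Z(t')}{9n},\quad s_1=t_0+aT,\quad s_2=s_1+4WT,\quad t''=s_2+\Big(2+\frac8c\Big)WT+T .$$

Note that $t_0\ge t'+nT$. To *activate* a flow $g$ on $[x,y]$ is to let it emit at $x+1/r_g,\ x+2/r_g,\dots$, up to time $y$. During the round:

- the probe flows are activated on $[t',t'+nT]$;
- each new flow of the amplifier, whose fluid source emits during $[x,y]$, is activated on $[t_0+xT,\ t_0+yT]$;
- the starter flows emit nothing after $t'$.

All these intervals lie in $[t',t'']$, so successive rounds respect the source constraints.

Let $V(t)$ be the workload of a fluid queue of capacity $c$ with $V(t')=U_G(t')$. Its input rate is $\rho$, plus $3c$ during $[s_1,s_1+WT]$, plus $2c$ during $[s_2,s_2+WT]$. Since $a\ge W$ and $2c+8<3(c-8)$, the function $V$ behaves as follows.

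- It falls to 0 by time $s_1$.
- It rises to $(2c+\rho)WT$ at time $s_1+WT$, and then falls to 0 before $s_2$.
- It rises to $(c+\rho)WT$ at time $s_2+WT$, and never increases afterwards.

**Lemma 8.** *Let $T$ exceed a constant that depends only on $n$, $b$ and the amplifier. Consider a round of scale $T$ in which $f$ is steady on $[t',t'+nT]$.*

1. *For $t\in[t',t'']$ we have $U_G(t)=V(t)+O(1)$, and a packet of $f$ emitted at $t$ spends $V(t)/c+O(1)$ in $G$.*
2. *If $f$ is also steady on $[s_2,t'']$, then the network is $2T$-ready at $t''$.*

*Proof of Theorem 2.*

**1) No regulator.** Server $H$ delays every packet by exactly $1/c$. The packets of $f$ and of the pulse flows that reach $Z$ in an interval of length $x$ have therefore left $G$ in an interval of length $x+1/c$. There are at most $cx+2$ of them.

All other flows at $Z$ come directly from their sources and have total rate 2. So $Z$ receives at most $(c+2)x$ packets plus a constant in any interval of length $x$. By (1), its delay is bounded.

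Now take the servers of the amplifier in feed-forward order, then $G$, then $H$. A flow that enters one of these servers has visited only $Z$ and earlier servers of the list. By (2) and induction, all delays are bounded.

**2) Any causal regulator.** The sources make successive *attempts*. An attempt begins at a time $t_s$, when each starter flow of $G$ emits one packet. At $t'=t_s+2N/c$, each starter flow of $Z$ emits one packet. The network is then $T_0$-ready, because $U_Z(t')\ge N$ and $U_G(t')\le N+1\le(c-8)WT_0$. Rounds of scales $T_0,2T_0,4T_0,\dots$ follow one another.

At times $t'+nT$ and $t''$ of each round, the sources check the corresponding steadiness hypothesis of Lemma 8. If it fails, the attempt is abandoned and all sources other than $f$ stop. After a finite time only packets of $f$ remain, and $G$ then becomes idle. The next attempt begins $N$ time units later, which respects the constraints of the starter flows. The first attempt begins at time 1.

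Take $\rho=8$, so that $o_m/8$ is the delay of packet $m$ from its source to the output of the regulator. Suppose that $o_m$ is bounded in this execution. Choose $l$ with $o_l\ge\sup_mo_m-1$. By Lemma 7, $f$ is steady at all times after $E_l$, so no attempt that begins after $E_l$ is abandoned.

Hence some attempt has infinitely many rounds. By Lemma 8, in its round of scale $T$ some packet of $f$ spends at least $2WT-O(1)$ in $G$. This contradicts the boundedness of $o_m$.

**3) The minimal regulator.** Use the same strategy with the given $\rho$. We show that the first attempt is never abandoned, if $T_0$ is large enough.

Let $d(s)$ be the delay through $G$ and $H$ of the packet $m$ of $f$ that is emitted at time $s$. For any reference date $t_p$,

$$\varphi(s):=y_m-(8-\rho)t_p=(8-\rho)(s-t_p)+8d(s).\tag{7}$$

While a fluid backlog drains at $G$, the right-hand side has slope $(8-\rho)-8(c-\rho)/c<-6$, apart from an $O(1)$ error.

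*The start.* Take $t_p=t_s$ and $t=t'+nT_0$. Since $N/c\ge nT_0$, we have $t-t_p\le3N/c$. Up to time $t$, only $f$ and the starter flows enter $G$. Up to $O(1)$, the function $\varphi$ is at most 0 before $t_p$ and jumps to $8N/c$ at $t_p$. It then decreases with slope below $-6$ until $G$ has drained, and afterwards stays below $3N/c$.

A maximizing packet $l$ is thus emitted at $t_p+O(1)$. It satisfies $D_l=t_p+N/c+O(1)<t'$ and $y_l-(8-\rho)t\ge5N/c-O(1)$. By Lemma 7, $f$ is steady on $[t',t'+nT_0]$.

*From one round to the next.* Consider a round of scale $T$ that has passed its first check. Take $t_p=s_1+WT$ and $t=t''$. We have $t''+2nT-t_p\le6WT$. Lemma 8, applied to this round and the earlier ones, gives the following, up to $O(1)$.

- Before $s_1$, we have $d(s)\le(1+4/c)WT$, and so $\varphi(s)\le9WT$.
- From $s_1$ to $t_p$, the function $\varphi$ increases with slope at least 16, to a value of at least $16WT$.
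- It then decreases with slope below $-6$ until $V$ vanishes.
- From then until $t$, we have $\varphi(s)\le6WT+8(1+8/c)WT\le15WT$.

A maximizing packet $l$ is again emitted at $t_p+O(1)$. It satisfies

$$D_l\le t_p+(2+8/c)WT+O(1)<s_2,\qquad y_l-(8-\rho)t\ge10WT-O(1).$$

By Lemma 7, $f$ is steady on $[s_2,t'']$, so the next round starts. During its first $2nT$ time units only $f$ enters $G$. The same estimates therefore hold with $t=t''+2nT$, and the next round passes its first check.

*Growth rate.* At the start of the round of scale $T$, at most $N+O(T)=O(T)$ packets of flows other than $f$ have entered $Z$. By (1) and (3), $U_Z(t')=O(T)$, so the round lasts $O(T)$. Since the scales double, it ends by time $O(T)$. During this round some packet of $f$ spends at least $WT$ in $G$. Considering the last round completed before time $t$ gives the claim. ∎

### C. Consequences for Partial Deployment

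With a minimal regulator for every flow in front of every server, our network is stable, by (1), (3) and Lemma 1. It is therefore stable with no regulators and with all of them, and unstable with the single one of Theorem 2.

Some stability conditions do survive the insertion of regulators. The following statement combines Lemma 1 with the classical time-stopping argument [15], [13]. We include it to show which features of the example are necessary. For servers $e$ and $e'$, let $\Gamma_{e,e'}$ be the total rate of the flows that visit $e'$ before $e$, divided by the capacity of $e$.

**Proposition 1.** *Suppose that the load $u$ is below 1 and that the spectral radius of $\Gamma$ is below 1. Then the network is stable with any set of minimal per-flow regulators, each using the rate of its flow. The spectral condition holds if the network is feed-forward, or if paths have at most $h$ servers and $u(h-1)<1$.*

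Any example with minimal per-flow regulators at load $\varepsilon<1$ thus needs cyclic dependencies and a path of at least $1+1/\varepsilon$ servers. Theorem 2 shows that a stability proof which relies on serialization by a link must be redone when a regulator is inserted after that link, because its conclusion may have become false.

## VI. Conclusion

Reshaping for free is a local property. It cannot be strengthened to say that a correctly configured regulator preserves the stability of the network around it, however low the load. At some points of some stable networks, no causal device can restore the source constraint of a flow and keep its delay bounded.

We have not tried to minimize the size of the network, and we use unequal link capacities. We leave open whether a single regulator can have the same effect when all links have the same capacity.

## Appendix

### A. Proof of Lemma 2

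Mark packet quantities with a tilde. The total packet output $\tilde B(t)$ is the integer part of $\inf_{s\le t}\{\tilde A(s-)+c(t-s)\}$. Hence $|\tilde B(t)-B(t)|\le k\eta+1$.

The packets that have left by time $t$ form a prefix of the arrival order. So there is $\tilde s$ with $\tilde A_g(\tilde s-)\le\tilde B_g(t)\le\tilde A_g(\tilde s)$ for all $g$. By continuity of $A_g$, we get $|\tilde B_g(t)-A_g(\tilde s)|\le\eta$. Summing over $g$ gives $|\tilde B(t)-A(\tilde s)|\le k\eta$.

Choose $s$ with $A(s)=B(t)$. Since every $A_g$ is nondecreasing,

$$|A_g(\tilde s)-A_g(s)|\le|A(\tilde s)-A(s)|\le2k\eta+1 .$$

The claim follows from $B_g(t)=A_g(s)$. ∎

### B. Proof of Lemma 3

Let $I$ be the total cumulative input. The function $I(s)-cs$ is nondecreasing on $[a,a+w]$ and nonincreasing elsewhere. For $s\ge a$, the total output is therefore $\min\{c(s-a),I(s)\}$.

The front arrives first, with its flows in fixed proportions, and has volume $c(t-a)$. So it leaves at rate $c$ during $[a,t]$, in the same proportions. Subtracting its output from the total gives the output of the rear. ∎

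### C. Proof of Lemma 4

Let $A$ be the cumulative function at the source. We claim that the output of gate $j$ is $\min\{A(s),\,ny(s-t_j)^+\}$. This function vanishes up to $t_j$ and has slope at most $ny$, so it is a valid rear for gate $j+1$. The claim then follows from Lemma 3 by induction.

For $0\le x\le w$, we have $A(t_k+x)=y((n-1)w+x)\ge nyx$, with equality at $x=w$. All the data therefore leave the last gate at rate $ny$ during $[t_k,t_k+w]$. ∎

### D. Proof of Lemma 5

1\) Use $P(a,w)$ as the front of a gate of capacity $c=nw/(t-a)\ge n/2$. This gate opens at $t$. The rear is a new flow of rate $c/m$ that emits during $[t-mw',t]$. By Lemma 3, it leaves at rate $c$ during $[t,t+w']$. Its weight is $c/m\ge n/(2n+2)\ge1/3$. The load is $1/c+1/m\le3/n$.

2\) Divide the input in two, and launch the first two pulses, with heads $a'$ and $a'+w_0=a+2w$. This is allowed because $a+w+nw_0\le a'$.

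Next, consider a gate of capacity $ny$ with front $2yP(x,w_0)$ and rear $yP(x+w_0,w_0)$. It has load $3/n$ and opens at $x+2w_0$. By Lemma 3, the rear leaves as $yP(x+2w_0,w_0)$.

Apply such a gate to small parts of the last two pulses of the train. This adds one pulse and leaves all weights positive. Repeat until there are $k$ pulses, and discard the excess weight.

3\) Make a train of $k=4n(n-1)$ pulses, and let $y=\min\{1,\theta_k/2\}$. For $1\le j\le k$, use $2yP(a'+(j-1)w_0,w_0)$ as the front of a gate of capacity $ny$. With $t_j=a'+(j+1)w_0$, this front ends at $t_{j-1}$ and the gate opens at $t_j$. Since $t_k-t_0=kw_0=(n-1)2w$, Lemma 4 gives $yP(t_k,2w)$. The load is $3/n$.

In all three cases the outputs consist of new flows. Each gate is empty once its rear has left, which happens by the end of the last output pulse. ∎

### E. Proof of Lemma 7

1\) Let $[x,x']\subset(E_l,E_k)$. Let $i$ be the last packet released before $x$, and $j$ the first packet released after $x'$. Then $l\le i<j\le k$ and $o_j-o_i\le b$. Hence

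$$8(x'-x)<8(E_j-E_i)\le j-i+b .$$

The interval contains $j-i-1$ releases, which is more than $8(x'-x)-b-1$.

2\) Let $k=\lfloor\rho t\rfloor$. Lemma 1, with $A_m=m/8$, gives $o_m\le y_l$ for all $m\le k$. Since $o_l\ge y_l$, we have $o_l=y_l$, that is, $E_l=D_l$. Moreover,

$$8E_k=k+o_k\ge(\rho t-1)+y_l-(b-1)>8t .$$

Now apply item 1. ∎

### F. Proof of Lemma 8

*The probe flows.* Until $t_0$, server $Z$ transmits the packets that were present at $t'$. The packets that arrive during $(t',t'+nT]$ are all present by $t_0$, and are then transmitted back to back. They belong to $f$ and to the probe flows.

By steadiness and (3), a probe packet emitted at $t'+x$ has rank $9x+O(1)$ among them. It thus leaves $Z$ after $t_0$, at time $t_0+x/n+O(1)$. The cumulative input of each probe flow to the amplifier is therefore within $O(1)$ of its share of $P(t_0,T)$. This error does not depend on earlier rounds, because $t_0$ is defined from the actual workload of $Z$.

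*The amplifier.* Compare the amplifier with the fluid trajectory of Theorem 1, dilated by $T$ and translated to $t_0$. Each new source is within one packet of its fluid counterpart. Applying Lemma 2 to the servers in feed-forward order shows that every cumulative function is within $O(1)$ of its fluid counterpart.

The fluid network is finished at $s_2+WT$. At that date the sources of the amplifier have stopped, all probe packets have entered it, and it holds $O(1)$ packets. Its servers are work-conserving, so it is empty at $s_2+WT+O(1)\le t''$.

*Server $G$.* The cumulative arrivals at $G$ after $t'$ are within $O(1)$ of the continuous input that defines $V$. By (1), $U_G(t)=V(t)+O(1)$. Only $O(1)$ packets arrive at any one instant, so a packet that arrives at $t$ spends $V(t)/c+O(1)$ in $G$. This proves item 1.

It follows that all pulse packets have left $G$ by $s_2+(2+8/c)WT+O(1)\le t''$. Also,

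$$U_G(t'')\le(c+8)WT+O(1)\le(c-8)W\cdot2T .$$

*Server $Z$.* At least $2cWT-O(1)$ pulse packets reach $G$ after $s_2$, and all of them reach $Z$ by $t''$. By steadiness, at least $8(t''-s_2)-O(1)$ packets of $f$ reach $Z$ during $[s_2,t'']$. Since $Z$ has capacity $c+2$, equation (1) gives

$$
\begin{aligned}
U_Z(t'')&\ge2cWT-(c-6)\Big(\big(2+\tfrac8c\big)W+1\Big)T-O(1)\\
&\ge(4W-9n)T-O(1)\\
&=(28n^2-9n)T-O(1).
\end{aligned}
$$

For large $T$ this is at least $9n^2\cdot2T$. The network is therefore $2T$-ready at $t''$. ∎

### G. Proof of Proposition 1

Stop all sources at some time $\tau$. Let $d_e$ be the largest delay at server $e$ in the resulting finite execution. By Lemma 1 and induction along its path, a packet of $g$ reaches $e$ at most $\sum_{e'}d_{e'}$ after its emission, where $e'$ ranges over the earlier servers of the path.

By (2), we get $d\le d^0+\Gamma d$, where $d^0_e$ is the number of flows at $e$ divided by its capacity. Since the spectral radius of $\Gamma$ is below 1, it follows that $d\le\sum_{i\ge0}\Gamma^id^0$. This bound is finite and depends neither on $\tau$ nor on the execution. Stopping the sources does not change the execution before $\tau$, so the network is stable.

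In a feed-forward network, $\Gamma$ is nilpotent. If paths have at most $h$ servers, the row sums of $\Gamma$ are at most $u(h-1)$. ∎
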